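\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,amsthm,natbib,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}_\pi}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\head}[1]{\vspace{5pt}\noindent{\bf #1:}}
\newcommand{\step}[2]{\vspace{5pt}\noindent{\bf Step \##1:} {\it #2}}

\begin{document}

\title{Convergence Rates for Stein Control Functionals\\ Beyond the Smoothness of the Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control functionals use the gradient of a log-density to accelerate Monte Carlo integration.
Oates, Cockayne, Briol and Girolami bounded their mean square error by $O(n^{-1-2(a\wedge b)/d+\epsilon})$, where $a$ and $b$ measure the smoothness of the density and of the kernel, so that a rough density cancels the benefit of a smooth kernel.
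We determine the true role of the density.
Under the same assumptions, given $N$ independent or Markov chain states, we evaluate the integrand at only $n\le N$ of them and obtain mean square error $O(n^{-2-2b/d}+N^{-2-2a/d})$.
This is minimax optimal up to a constant, for all $a$, $b$, $n$, $N$ and all $d\ge2$.
We then show that the dependence on $a$ is caused by sampling.
If the gradient is merely H\"older continuous, then $n$ adaptively placed states and $O(n\log n)$ values of the un-normalised density give squared error $O(n^{-1-2b/d})$, which is optimal for a deterministic rule.
\end{abstract}

\section{Introduction}

The problem studied here is the approximation of
$$
\Pi[f]:=\int f\dd\Pi ,
$$
where the distribution $\Pi$ has a density $\pi$ on a subset of $\mathbb{R}^d$ whose normalising constant is unknown.
This is the usual situation in Bayesian computation.
Two costs arise: that of producing states together with their scores $\nabla\log\pi$, and that of evaluating $f$.
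The second can dominate, for example when $f$ is a prediction from a large simulator.
We count them separately, writing $N$ for the number of states and $n$ for the number of evaluations of $f$.

\head{Main Contribution}
The main theorems of \citet{OCBG} take $n=N$ and bound the mean square error of a control functional estimator by $O(n^{-1-2(a\wedge b)/d+\epsilon})$, on an event where the states are well spread.
Here $\pi$ has $a+1$ derivatives, and $f$ belongs to a space $\HH_+$ built from a kernel with $b+1$ derivatives in each argument.
We replace this bound by the exact minimax rate.
The rate shows that $a$ restricts only the return on the number of \emph{sampled states}, and places no restriction on the return on evaluations of $f$.
When the states may be chosen, we remove $a$ from the exponent altogether.

\head{Control Functionals}
The method is due to \citet{OGC}.
Integration by parts turns a reproducing kernel Hilbert space (RKHS) into a space of functions with known integrals under $\Pi$.
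A member of this space is fitted to $f$ on one part of the sample, and the residual is averaged over another part.
The analysis of \citet{OCBG} bounds the residual uniformly, through the fill distance and the $a\wedge b$ derivatives that the fitted functions possess.

\head{Technical Contribution}
For $f\in\HH_+$ the results compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & States & Mean square error \\ \hline
\citet{OCBG} & sampled, $N=n$ & $n^{-1-2(a\wedge b)/d+\epsilon}$ \\
Thm.~\ref{thm:sampled} & sampled, $N=n$ & $n^{-2-2(a\wedge b)/d}$ \\
Thm.~\ref{thm:sampled} & sampled, $N\ge n$ & $n^{-2-2b/d}+N^{-2-2a/d}$ \\
Thm.~\ref{thm:designed} & designed, $N\ge n$ & $n^{-2-2b/d}+N^{-1-2b/d}$ \\ \hline
\end{tabular}
\end{center}
The new error bounds contain no logarithm and no exceptional event.
The last row needs a H\"older continuous score and $O(N\log N)$ values of the un-normalised density.
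Thm.~\ref{thm:lower} shows that the third row is optimal for $d\ge2$, even among estimators that know $\pi$ completely.

Two of the arguments use the geometry of the Stein operator.
For the lower bound, an incompressible flow through a narrow channel concentrates the whole of an integrand on a set that the sample misses.
For designed states, bisection along a flow finds such sets in logarithmically many steps.

\head{Relation to Other Acceleration Methods}
\citet{Barp} obtained worst-case error $(\log n/n)^{\nu/d}$ for Sobolev integrands of order $\nu$ on a compact manifold, assuming $\log\pi\in C^{\nu+1}$.
\citet{Lam} treated biased and noisy samples.
For uniformly distributed samples, \citet{KNS} attained the optimal randomised Sobolev rates using a local version of the fill distance, a device that we borrow.
\citet{Long} gave rates for noiseless kernel ridge regression that are optimal up to logarithms.
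The exponent in the second row is the one that these last two works suggest for independent states, and our principal claims concern the third and fourth rows.

\citet{Li} observed that Stein kernel matrices inherit spectral decay from the base kernel even when the score is not smooth.
They used this to compress $N$ states while retaining worst-case error $N^{-1/2}$ up to logarithms.
Our Lemma~\ref{lem:eig} is a version of their observation.
The plan of computing control variate weights and then rounding them without bias is that of \citet{Chopin}, who used the cube method of \citet{Deville}.
Our rounding walk also controls its covariance, in the spirit of \citet{Bansal}.

Adaptive selection of states was proposed by \citet{Chen18,Chen19}, with worst-case error of order $(\log n/n)^{1/2}$.
Greedy kernel quadrature was analysed by \citet{Santin}, and our determinant argument is related to the geometric-mean analysis of greedy interpolation by \citet{Wenzel}.
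Those greedy rules require a global optimisation at each step, whereas we account for every evaluation of $\pi$.

\head{Outline}
Sec.~\ref{sec:methods} defines the estimators and states the results, and Sec.~\ref{sec:conclusion} lists open questions.
All proofs are in Sec.~\ref{sec:supp}.
No numerical experiments are reported.

\section{Methods}\label{sec:methods}

\subsection{Set-up and Notation}

Let $\X\subset\mathbb{R}^d$ be open and bounded, let $\pi$ be a positive Lebesgue density on $\X$, and write $\bu=\nabla\log\pi$.
Let $k$ be a positive semi-definite kernel on $\X$ with RKHS $\HH$.
Fix $a,b\in\mathbb{N}_0$ and $R<\infty$, and put $s:=a\wedge b=\min(a,b)$.
\begin{enumerate}
\item[(A1)] For some acute angle $\theta$ and some $r>0$, each $\bx\in\X$ is the apex of a closed cone of half-angle $\theta$ and radius $r$ that lies in $\X$.
\item[(A2)] $\log\pi\in C^{a+1}(\X)$, and its partial derivatives of orders $0,\dots,a+1$ are bounded by $R$.
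\item[(A3)] The derivatives $\partial_{\bx}^\alpha\partial_{\by}^{\alpha'}k(\bx,\by)$ with $|\alpha|,|\alpha'|\le b+1$ are continuous and bounded by $R$. Moreover $k(\bx,\bx)\to0$ as $\bx\to\partial\X$.
\end{enumerate}
These are the conditions that \citet{OCBG} place on the domain, density and kernel, with the bounds given a name.
The letters $C$ and $c$ denote positive constants that may change from line to line.
They depend only on $\X$, $a$, $b$ and the constants in the assumptions in force.

\subsection{Stein Operators on Hilbert Spaces}

Under (A3), each $\varphi\in\HH$ belongs to $C^{b+1}(\X)$ and satisfies $|\partial^\alpha\varphi(\bx)|^2\le\|\varphi\|_\HH^2\,\partial_{\bx}^\alpha\partial_{\by}^\alpha k(\bx,\by)|_{\by=\bx}$ for $|\alpha|\le b+1$ \citep[Cor.~4.36]{Steinwart}.
For $\bphi\in\HH^d$ define
$$
\Sp[\bphi]:=\nabla\cdot\bphi+\bu\cdot\bphi=\pi^{-1}\nabla\cdot(\pi\bphi).
$$
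The fields $\bphi$ and $\pi\bphi$ have bounded derivatives and tend to zero at $\partial\X$, so their extensions by zero are Lipschitz on $\mathbb{R}^d$.
Hence $\Pi[\Sp[\bphi]]=\int_{\mathbb{R}^d}\nabla\cdot(\pi\bphi)\dd\bx=0$.

We have $\Sp[\bphi](\by)=\langle\bphi,\bm\xi_{\by}\rangle_{\HH^d}$, where $\bm\xi_{\by}:=\nabla_{\by}k(\cdot,\by)+k(\cdot,\by)\bu(\by)$.
Thus $\HH_0:=\Sp[\HH^d]$, normed by $\|\psi\|_0:=\min\{\|\bphi\|_{\HH^d}:\Sp[\bphi]=\psi\}$, is an RKHS \citep[Thm.~1]{OGC}.
Its kernel is
$$
k_0(\bx,\by)=\langle\bm\xi_{\bx},\bm\xi_{\by}\rangle_{\HH^d}
=\nabla_{\bx}\cdot\nabla_{\by}k+\bu(\bx)\cdot\nabla_{\by}k+\bu(\by)\cdot\nabla_{\bx}k+\bu(\bx)\cdot\bu(\by)\,k .
$$
The space $\HH_+$ has kernel $k_+=1+k_0$.
It consists of the functions $v=\beta+\psi$ with $\beta\in\mathbb{R}$ and $\psi\in\HH_0$, for which $\|v\|_+^2=\beta^2+\|\psi\|_0^2$ and $\Pi[v]=\beta$.
By the product rule,
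\begin{equation}\label{eq:smooth}
\|\partial^\alpha v\|_\infty\le C\|v\|_+\qquad\text{for } |\alpha|\le s .
\end{equation}
Although only $s$ derivatives are available, the spectrum is governed by $b$.

\begin{lemma}\label{lem:eig}
Assume (A1--3). For any $\bx_1,\dots,\bx_M\in\X$, the $j$th largest eigenvalue of the matrix $[k_+(\bx_i,\bx_{i'})]_{i,i'}$ is at most $CMj^{-1-2b/d}$.
\end{lemma}

\subsection{Control Functionals from Few Evaluations}

Let $\bx_1,\dots,\bx_N$ be the available states and put $\tau:=N^{-2s/d}$.
For a finite list $\D$ of states, with repetitions allowed, define
$$
f_\D:=\arg\min_{v\in\HH_+}\Big\{\sum_{\by\in\D}(f(\by)-v(\by))^2+\tau\|v\|_+^2\Big\},\qquad g_\D:=f-f_\D .
$$
Set $M=\lfloor N/3\rfloor$ and let $L$ be the lag in (A4) below; for independent states $L=1$.
Let $\D_0$ list the states $\bx_{iL}$ with $1\le iL\le M$, and let $\Pi_1$ be the empirical distribution of the last $M$ states.
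The regularised control functional estimator is
\begin{equation}\label{eq:cf}
I_N:=\Pi[f_{\D_0}]+\Pi_1[f-f_{\D_0}]=\sum_{i=1}^Nw_if(\bx_i).
\end{equation}
To identify the weights, let $\mathbf K_+$ be the matrix of $k_+$ on $\D_0$ and put $\bm c(\bx):=(\mathbf K_++\tau\mathbf I)^{-1}[k_+(\bx,\by)]_{\by\in\D_0}$.
The weights on $\D_0$ are $\Pi[\bm c]-\Pi_1[\bm c]$, where $\Pi[\bm c]=(\mathbf K_++\tau\mathbf I)^{-1}\bm1$.
The last $M$ states have weight $1/M$ and the others have weight zero.
Since the weights do not involve $f$, they can be made sparse before $f$ is evaluated.

\begin{lemma}\label{lem:round}
Assume (A1--3) and let $n\ge8$. Given states $\bx_1,\dots,\bx_N$ and $\bw\in\mathbb{R}^N$, one can generate, from $\bw$ and the values $k_+(\bx_i,\bx_j)$ alone, a random vector $\tilde\bw$ with at most $n$ non-zero entries and $\E[\tilde\bw]=\bw$. For every bounded $f$ and every $v\in\HH_+$ it satisfies
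$$
\mathrm{Var}\Big[\sum_i\tilde w_if(\bx_i)\Big]\le C\|\bw\|_1^2\left\{n^{-1}\|f-v\|_\infty^2+n^{-2-2b/d}\|v\|_+^2\right\}.
$$
\end{lemma}

Our estimator is $I_{n,N}:=\sum_i\tilde w_if(\bx_i)$, where $\tilde\bw$ is generated from the weights in Eqn.~\ref{eq:cf}.

\subsection{Theoretical Results}

\subsubsection{The Case of Sampled States}

Independent and dependent states are treated together.
\begin{enumerate}
\item[(A4)] The states form a Markov chain with any initial law. Its kernel $P$ leaves $\Pi$ invariant, and $P^L(\bx,\cdot)\ge\upsilon\Pi$ for some $L\in\mathbb{N}$, some $\upsilon\in(0,1)$ and all $\bx$.
\end{enumerate}
A reversible, uniformly ergodic chain satisfies (A4) \citep[Prop.~1]{Roberts}.
Both main theorems of \citet{OCBG} are therefore covered.

The fill distance is replaced by the leverage
$$
\ell_\D(\bx):=\sup_{0\ne v\in\HH_+}\frac{v(\bx)^2}{Q_\D(v)},\qquad Q_\D(v):=\sum_{\by\in\D}v(\by)^2+\tau\|v\|_+^2 .
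$$
For bounded measurable $f$, write $J:=\inf_{v\in\HH_+}\{N\|f-v\|_\infty^2+\tau\|v\|_+^2\}$.

\begin{lemma}\label{lem:ridge}
Assume (A1--3) and fix $\kappa>0$. Let $\D$ consist of at most $N$ states, of which $m\ge\kappa N$ are independent draws from $\Pi$ and the rest are fixed. Then, with $C$ depending also on $\kappa$,
$$
\E\,\Pi[\ell_\D]\le C,\qquad \E\,\Pi[g_\D^2]\le CJ/N .
$$
\end{lemma}

This leads to the first main result.

\begin{theorem}\label{thm:sampled}
Assume (A1--4) and let $8\le n\le N$. The estimator $I_{n,N}$ evaluates $f$ at most $n$ times. For every bounded measurable $f$,
$$
\E\big[(I_{n,N}-\Pi[f])^2\big]\le C\inf_{v\in\HH_+}\left\{\frac{\|f-v\|_\infty^2}{n}+\Big(n^{-2-\frac{2b}{d}}+N^{-2-\frac{2a}{d}}\Big)\|v\|_+^2\right\}.
$$
The estimator is unbiased if the states are independent draws from $\Pi$. In general its bias is at most $Ce^{-cN}\|f\|_\infty$ in absolute value.
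\end{theorem}

For $f\in\HH_+$ take $v=f$.
With $N=n$ the earlier bound is improved by a factor $n^{1+\epsilon}$.
Once $N\ge n^{(d+b)/(d+a)}$, the mean square error is $O(n^{-2-2b/d})$, even if $a=0$.
Taking $v=0$ shows that the Monte Carlo rate is retained for every bounded $f$.

Both terms are necessary.
In the next result an estimator may be adaptive, non-linear and randomised, and it may know $\pi$ and $k$ exactly.
Its \emph{risk} is the supremum of its mean square error over $\|f\|_+\le1$.

\begin{theorem}\label{thm:lower}
Let $\X=\{\|\bx\|_2<5\}$. There exist $R,c>0$, depending only on $a,b,d$, with the following properties.
\begin{enumerate}
\item[(i)] For each $n\ge1$ there is a pair $(\pi,k)$ satisfying (A2,3), with $\pi$ uniform, for which every estimator that uses at most $n$ values of $f$, anywhere in $\X$, has risk at least $cn^{-2-2b/d}$. If the estimator is deterministic, its risk is at least $cn^{-1-2b/d}$.
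\item[(ii)] Let $d\ge2$. For each $N\ge1$ there is a pair $(\pi,k)$ satisfying (A2,3) with the following property. If $N$ states are generated without reference to $f$, each with marginal law $\Pi$, then every estimator that evaluates $f$ only at these states has risk at least $cN^{-2-2a/d}$.
\end{enumerate}
\end{theorem}

\subsubsection{The Case of Designed States}

Thm.~\ref{thm:lower}(ii) does not apply to states that are chosen adaptively.
To choose them we use values of the un-normalised density, and the following condition.
\begin{enumerate}
\item[(A5)] For some $\eta\in(0,1]$ and $R'<\infty$, we have $\|\bu(\bx)-\bu(\by)\|_2\le R'\lambda^\eta$ whenever $\bx$ and $\by$ are joined by a path of length $\lambda$ in $\X$.
\end{enumerate}
If $a\ge1$, then (A5) follows from (A2).

Every $\psi\in\HH_0$ has mean zero, so it is at most $1/2$ somewhere.
The set where this happens may be very small, but a point of it is cheap to find.

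\begin{lemma}\label{lem:flow}
Assume (A1--3,5). Given $\bphi\in\HH^d$, a point $\by\in\X$ with $\Sp[\bphi](\by)\le1/2$ can be found from at most $C\log(2+\|\bphi\|_{\HH^d})$ values of the un-normalised density.
\end{lemma}

Put $\tau':=N^{-2b/d}$.
Given $\by_1,\dots,\by_t$, define
$$
\mathbf G_t:=\mathbf I+\frac1{\tau'}[k_0(\by_i,\by_j)]_{i,j\le t},\qquad
\bphi_t:=\frac1{\tau'}\sum_{i\le t}[\mathbf G_t^{-1}\bm1]_i\,\bm\xi_{\by_i},
$$
with $\bphi_0=\bm0$.
Let $\by_{t+1}$ be the point that Lemma~\ref{lem:flow} supplies for $\bphi_t$.
After $N$ steps, take the weights $\bw=\mathbf G_N^{-1}\bm1/(\bm1^\top\mathbf G_N^{-1}\bm1)$.

\begin{theorem}\label{thm:designed}
Assume (A1--3,5), where $a=0$ is allowed, and let $N\ge2$. This construction is deterministic. It uses $N$ scores and at most $CN\log N$ values of the un-normalised density. Its weights satisfy $\|\bw\|_1\le C$ and
$$
\Big(\sum_{i=1}^Nw_if(\by_i)-\Pi[f]\Big)^2\le CN^{-1-\frac{2b}d}\|f\|_+^2\qquad\text{for all } f\in\HH_+ .
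$$
If Lemma~\ref{lem:round} is then applied with $8\le n\le N$, the resulting estimator evaluates $f$ at most $n$ times and has mean square error at most $C(n^{-2-2b/d}+N^{-1-2b/d})\|f\|_+^2$.
\end{theorem}

The displayed bound is the rate of \citet{OCBG} with $b$ in place of $a\wedge b$.
By Thm.~\ref{thm:lower}(i), no deterministic rule does better.
When $d\ge2$, $a\ge1$ and $b>a+d/2$, Thm.~\ref{thm:lower}(ii) shows that it beats every estimator confined to $N$ draws from $\Pi$ by a power of $N$.

\subsection{Commentary}

\head{On the Assumptions}
The space $\HH_+$ depends on $\pi$.
When $\pi$ is rough, $\HH_+$ contains rough functions and need not contain all smooth ones.
As in \citet{OCBG}, the fast rates concern this space.
Thm.~\ref{thm:sampled} quantifies the loss for integrands outside it.

\head{On the Results}
As an illustration take $d=4$, $a=1$ and $b=6$.
The earlier bound is $n^{-3/2+\epsilon}$.
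Thm.~\ref{thm:sampled} gives $n^{-5/2}$ from $n$ sampled states and $n^{-5}$ from $n^2$ sampled states, while Thm.~\ref{thm:designed} gives $n^{-4}$ from $n$ designed states.

Optimality is meant over the class defined by (A2,3), on which the upper bounds are uniform.
The hard pair $(\pi,k)$ varies with the budget.
For $d=1$ and $a<b$ we do not claim that the term $N^{-2-2a/d}$ is sharp.

\head{On Computation}
Thm.~\ref{thm:sampled} concerns a regularised fit in place of the interpolant of \citet{OCBG}, and its tuning uses $s$ and $L$.
When $n=N$ the rounding can be skipped and the arithmetic cost is $O(n^3)$.
The rate per unit cost then beats that of Monte Carlo for $s>d/2$, where the earlier bound required $s>d$.

Thm.~\ref{thm:designed} counts evaluations of $f$, $\pi$ and $\bu$ only, and it uses the constants in the assumptions.
Operations on the known field $\bphi_t$, including the solution of its flow, are taken to be exact and are not counted.

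\section{Conclusion}\label{sec:conclusion}

For sampled states and $d\ge2$, the minimax mean square error of integration in $\HH_+$ has order $n^{-2-2b/d}+N^{-2-2a/d}$.
The smoothness of the density enters only through the second term, and it leaves the exponent when the states are designed.

Three questions remain.
(i) Can a randomised design reach $n^{-2-2b/d}$ for rough densities with a nearly linear total number of evaluations?
(ii) What is the arithmetic cost of a discretised form of Lemma~\ref{lem:flow}?
(iii) How do the constants grow with $d$?

\section{Supplement}\label{sec:supp}

\subsection{Additional Notation}

Write $B(\bx,t)$ for the closed ball of centre $\bx$ and radius $t$.
For $t\le r$, let $\mathcal C(\bx,t)\subset\X$ be the cone of (A1) cut to radius $t$.
It is convex and contains a ball of radius $c_\theta t$, where $c_\theta=\sin\theta/(1+\sin\theta)$.
A union of lists retains repetitions.

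\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:eig}]
Let $0<h\le h_0:=c_\theta r/\sqrt d$.
Each cone $\mathcal C(\bx_i,\sqrt dh/c_\theta)$ contains a point $\bm p_i$ of the lattice $h\mathbb{Z}^d$.
Write $v\in\HH_+$ as $\beta+\Sp[\bphi]$ with $\bphi$ of minimal norm, so that $(\beta,\bphi)$ depends linearly on $v$.
Let $T_{\bm p}\bphi$ be the Taylor polynomial of $\bphi$ of degree $b$ at $\bm p$.
Taylor's theorem on the segment $[\bm p_i,\bx_i]$ and the boundedness of $\bu$ give
$$
\big|v(\bx_i)-\beta-\Sp[T_{\bm p_i}\bphi](\bx_i)\big|\le Ch^b\|v\|_+ .
$$
The set $\X$ contains $O(h^{-d})$ lattice points.
Hence the linear map $v\mapsto(\beta+\Sp[T_{\bm p_i}\bphi](\bx_i))_{i\le M}$ has rank at most $C_0h^{-d}$.
Its squared Hilbert--Schmidt distance from the map $T:v\mapsto(v(\bx_i))_{i\le M}$ is at most $CMh^{2b}$.

The kernel matrix is $TT^*$.
By the Eckart--Young theorem, its eigenvalues $\lambda_i$ with $i>C_0h^{-d}$ sum to at most $CMh^{2b}$.
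Take $h=(2C_0/j)^{1/d}$.
If $h\le h_0$, we obtain $(j/2)\lambda_j\le CMj^{-2b/d}$.
Otherwise $j\le C$, and it suffices to bound $\lambda_j$ by the trace, which is at most $CM$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $W=\|\bw\|_1$, which we may assume positive, and put $\Delta=2W/n$ and $q=\lfloor n/4\rfloor\ge2$.
Call an index \emph{active} if its current weight satisfies $0<|w_i|<\Delta$.

\step{1}{Define a random walk.}
While at least $2q$ indices are active, choose a set $\mathcal A$ of $2q$ of them.
Take orthonormal eigenvectors for the $q$ smallest eigenvalues of $[k_+(\bx_i,\bx_j)]_{i,j\in\mathcal A}$.
Let $Z$ consist of the vectors $\bz$ in their span with $\sum_{i\in\mathcal A}\mathrm{sign}(w_i)z_i=0$.
Then $\dim Z\ge q-1$.

Let $(\bz_l)$ be an orthonormal basis of $Z$, extended by zero outside $\mathcal A$.
Let $\alpha_l^\pm$ be the least $\alpha>0$ for which $\bw\pm\alpha\bz_l$ has an inactive index in $\mathcal A$.
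Move to
$$
\bw\pm\alpha_l^\pm\bz_l\quad\text{with probability}\quad\frac{t}{\alpha_l^\pm(\alpha_l^++\alpha_l^-)},
$$
where $t>0$ makes these probabilities, over all $l$ and both signs, sum to one.
The increment has mean zero and covariance $tP_Z$, where $P_Z$ is the orthogonal projector onto $Z$.

No weight passes through zero, so $\|\bw\|_1$ is conserved.
Each move permanently deactivates an index, so the walk stops within $N$ moves, at a vector $\tilde\bw$ whose mean is the initial vector.
At that time fewer than $n/2$ indices are active, and at most $W/\Delta=n/2$ have $|\tilde w_i|\ge\Delta$.
Thus $\tilde\bw$ has at most $n$ non-zero entries.

\step{2}{Bound the variance.}
A move raises $\|\bw\|_2^2$ by $t\dim Z\ge t(q-1)$ in conditional expectation.
Every coordinate that moves ends in $[-\Delta,\Delta]$, so the total rise is at most $\Delta W$.
Summing over the moves,
$$
\E\sum t\le\frac{\Delta W}{q-1}\le\frac{CW^2}{n^2}.
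$$
Let $\mathbf f$ and $\mathbf v$ be the values of $f$ and $v$ on $\mathcal A$.
For a unit vector $\bz\in Z$, Lemma~\ref{lem:eig} with $M=2q$ and $j=q+1$ gives
$$
(\bz^\top\mathbf v)^2\le\|v\|_+^2\sum_{i,j}z_iz_jk_+(\bx_i,\bx_j)\le Cn^{-2b/d}\|v\|_+^2 .
$$
Therefore $\|P_Z\mathbf f\|_2^2\le n\|f-v\|_\infty^2+Cn^{-2b/d}\|v\|_+^2$.
By orthogonality of martingale increments, the variance in question equals $\E\sum t\|P_Z\mathbf f\|_2^2$.
The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
We extend the exchangeability argument for ridge regression, as in \citet{Mourtada}, by adding several states at once to an empty region.
An \emph{$h$-cube} is a set $h(\bm i+[0,1)^d)$, $\bm i\in\mathbb{Z}^d$, that is contained in $\X$.

\step{1}{A local sampling inequality.}
We claim that there is a constant $A$ such that, if $\by\in\X$ and every $h$-cube inside $B(\by,Ah)$ meets $\D$, then
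\begin{equation}\label{eq:local}
|v(\by)|\le C\Big(\max_\D|v|+h^s\|v\|_+\Big)\qquad\text{for all }v\in\HH_+ .
\end{equation}
This is the usual norming-set argument \citep{Wendland}.
If $s=0$ or $Ah>r$, then Eqn.~\ref{eq:smooth} suffices.

Otherwise let $B'\subset\mathcal C:=\mathcal C(\by,Ah)$ be a ball of radius $c_\theta Ah$, and let $B''$ be the concentric ball of half that radius.
By scaling and equivalence of norms in finite dimension, polynomials $p$ of degree less than $s$ satisfy
$$
|p(\by)|+Ah\max_{\mathcal C}\|\nabla p\|_2\le C_1\max_{B''}|p|,
$$
where $C_1$ depends only on $s,d,\theta$.
Take $A=2\sqrt d\max(C_1,1/c_\theta)$.
The grid cube containing a maximiser of $|p|$ over $B''$ lies in $B'$.
It therefore contains some $\bx'\in\D$, and $|p(\bx')|\ge\frac12\max_{B''}|p|$ by the gradient bound.
Hence $|p(\by)|\le2C_1|p(\bx')|$.
Apply this to the Taylor polynomial of $v$ at $\by$ of degree $s-1$, which differs from $v$ by at most $Ch^s\|v\|_+$ on $\mathcal C$.
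This proves Eqn.~\ref{eq:local}.

\step{2}{The leverage is bounded on average.}
Put $h_j=2^jN^{-1/d}$.
Let $j(\bx)$ be the least $j\ge0$ such that every $h_j$-cube inside $B(\bx,2Ah_j)$ contains one of the $m$ random states.
It is finite, because there are no $h_j$-cubes for large $j$.
By Eqn.~\ref{eq:local} and $h_j^{2s}=4^{sj}\tau$,
\begin{equation}\label{eq:lev}
j(\bx)=j\quad\Longrightarrow\quad\ell_\D\le C4^{sj}\ \text{ on }\X\cap B(\bx,Ah_j).
\end{equation}
If $j(\bx)=j\ge1$, then one of the at most $C$ cubes of side $h_{j-1}$ inside $B(\bx,Ah_j)$ contains no random state.
Each such cube has $\Pi$-measure at least $c2^{jd}/N$.
Thus $\mathbb{P}[j(\bx)=j]\le C\exp(-c2^{jd})$.
With Eqn.~\ref{eq:lev} this gives $\E\,\ell_\D(\bx)\le C$, and the first assertion follows.

\step{3}{The effect of extra states.}
Let $\mathcal S$ be another list and put $v=f_{\D\cup\mathcal S}-f_\D$.
Subtracting the normal equations of the two fits and testing against $v$ gives $Q_\D(v)=\sum_{\by\in\mathcal S}g_{\D\cup\mathcal S}(\by)v(\by)$.
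Since $v^2\le\ell_\D\,Q_\D(v)$ pointwise,
\begin{equation}\label{eq:perturb}
|g_\D(\bx)|\le|g_{\D\cup\mathcal S}(\bx)|+\ell_\D(\bx)^{1/2}\sum_{\by\in\mathcal S}\ell_\D(\by)^{1/2}|g_{\D\cup\mathcal S}(\by)| .
\end{equation}
In particular, for any list $\D'$,
\begin{equation}\label{eq:one}
|g_{\D'}(\bx)|\le(1+\ell_{\D'}(\bx))\,|g_{\D'\cup\{\bx\}}(\bx)| .
\end{equation}
Fix an integer $q>1+4s/d$.
By the definition of the fit, any list $\D'$ of at most $N+q+1$ states satisfies
\begin{equation}\label{eq:energy}
\sum_{\by\in\D'}g_{\D'}(\by)^2+\tau\|f_{\D'}\|_+^2\le CJ .
\end{equation}

\step{4}{Fill an empty cube.}
Let $\bx$ and the $q$ members of $\mathcal S$ be further independent draws from $\Pi$.
We must bound $\E[g_\D(\bx)^2]$.
Exchangeability and Eqn.~\ref{eq:energy} give
\begin{equation}\label{eq:exch}
\E[g_{\D\cup\{\bx\}}(\bx)^2]\le CJ/N,\qquad\E[g_{\D\cup\mathcal S\cup\{\bx\}}(\bx)^2]\le CJ/N .
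\end{equation}
By Eqns.~\ref{eq:lev} and \ref{eq:one}, the event $j(\bx)=0$ contributes at most $CJ/N$.

Now fix $j\ge1$.
For an $h_{j-1}$-cube $K$, put $K^*=\{\bx'\in\X:K\subset B(\bx',Ah_j)\}$.
Let $E_K$ be the event that $K$ contains all of $\mathcal S$ and none of the $m$ random states of $\D$.
Define
$$
Y_K:=1_{K^*}(\bx)\Big\{g_{\D\cup\mathcal S\cup\{\bx\}}(\bx)^2+\sum_{\by\in\D\cup\mathcal S}1_K(\by)\,g_{\D\cup\mathcal S}(\by)^2\Big\}.
$$
Suppose that $j(\bx)=j$, that $\bx\in K^*$ and that $E_K$ occurs.
Then Eqns.~\ref{eq:lev}--\ref{eq:one}, together with $\ell_{\D\cup\mathcal S}\le\ell_\D$, give $g_\D(\bx)^2\le C16^{sj}Y_K$.
The list $\mathcal S$ falls in $K$ with probability $\Pi(K)^q$, independently of $(\D,\bx)$.
Summing over the possible empty cubes of Step \#2,
$$
\E\big[g_\D(\bx)^21_{j(\bx)=j}\big]\le C16^{sj}\sum_K\Pi(K)^{-q}\,\E[Y_K1_{E_K}] .
$$
The variable $Y_K$ is symmetric in the $m+q$ random states of $\D\cup\mathcal S$.
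Relabelling these states turns $E_K$ into $\binom{m+q}{q}$ disjoint events.
Hence $\E[Y_K1_{E_K}]\le\binom{m+q}{q}^{-1}\E[Y_K]\le CN^{-q}\E[Y_K]$.

The cubes $K$ are disjoint, $\sum_K1_{K^*}\le C$, and $\Pi(K^*)\le C2^{jd}/N$.
Eqns.~\ref{eq:energy} and \ref{eq:exch} therefore give $\sum_K\E[Y_K]\le C2^{jd}J/N$.
Since $\Pi(K)\ge c2^{jd}/N$, we conclude that
$$
\E\big[g_\D(\bx)^21_{j(\bx)=j}\big]\le C\,2^{j(4s+d-qd)}J/N .
$$
This is summable in $j$ by the choice of $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampled}]
Write $P^L=\upsilon\Pi+(1-\upsilon)P'$.
The Markov kernel $P'$ leaves $\Pi$ invariant.
Put $g=g_{\D_0}$.
Eqns.~\ref{eq:smooth} and \ref{eq:energy}, together with $\|f\|_\infty^2\le CJ/\tau$, give the crude bounds
\begin{equation}\label{eq:crude}
\ell_{\D_0}\le C/\tau,\qquad\|g\|_\infty^2\le CJ/\tau .
\end{equation}

\step{1}{The training list contains an independent sample.}
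Generate each transition of $(\bx_{iL})_i$ by tossing an independent coin.
With probability $\upsilon$ draw from $\Pi$, and otherwise use $P'$.
Call an even position $i<\lfloor M/L\rfloor$ \emph{isolated} if the transitions into it and out of it both draw from $\Pi$.
Given the coins and the other members of $\D_0$, the isolated states are independent with law $\Pi$.

Their number is binomial with success probability $\upsilon^2$.
For a suitable $\kappa>0$ it is at least $\kappa N$, except on an event of probability at most $Ce^{-cN}$.
Apply Lemma~\ref{lem:ridge} conditionally off this event and Eqn.~\ref{eq:crude} on it.
As $1/\tau$ is polynomial in $N$,
\begin{equation}\label{eq:train}
\E\,\Pi[\ell_{\D_0}]\le C,\qquad\E\,\Pi[g^2]\le CJ/N .
\end{equation}

\step{2}{Average over the last $M$ states.}
We have $P^{jL}=(1-(1-\upsilon)^j)\Pi+(1-\upsilon)^j(P')^j$, and $P$ and $P'$ are contractions of $L^2(\Pi)$.
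In stationarity, the lag-$t$ autocovariance of a function $\varphi$ is thus at most $(1-\upsilon)^{\lfloor t/L\rfloor}\Pi[\varphi^2]$ in absolute value.
Also, given $\bx_1,\dots,\bx_M$, the law of $\bx_{N-M+1}$ is a mixture that gives weight at least $1-Ce^{-cN}$ to $\Pi$.
So any bounded $\varphi$ determined by $\D_0$ satisfies
\begin{equation}\label{eq:mc}
\E\big[(\Pi_1[\varphi]-\Pi[\varphi])^2\,\big|\,\D_0\big]\le\frac CN\Pi[\varphi^2]+Ce^{-cN}\|\varphi\|_\infty^2 .
\end{equation}
Since $I_N-\Pi[f]=\Pi_1[g]-\Pi[g]$, Eqns.~\ref{eq:crude}--\ref{eq:mc} yield, for every $v\in\HH_+$,
\begin{equation}\label{eq:full}
\E[(I_N-\Pi[f])^2]\le\frac{CJ}{N^2}\le C\left\{N^{-1}\|f-v\|_\infty^2+N^{-2-2s/d}\|v\|_+^2\right\}.
\end{equation}
The same mixture, with Eqn.~\ref{eq:crude} and $J\le N\|f\|_\infty^2$, bounds the bias of $I_N$ by $Ce^{-cN}\|f\|_\infty$.
For independent draws from $\Pi$ the bias is zero.

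\step{3}{The weights are stable.}
For a unit vector $\bz$, the function $v=\bz^\top\bm c$ has
$$
Q_{\D_0}(v)=\bz^\top\mathbf K_+(\mathbf K_++\tau\mathbf I)^{-1}\bz\le1 .
$$
Hence $\|\bm c(\bx)\|_2^2\le\ell_{\D_0}(\bx)$.
Apply Eqn.~\ref{eq:mc} to each component of $\bm c$ and sum.
By Eqns.~\ref{eq:crude} and \ref{eq:train}, $\E\|\Pi[\bm c]-\Pi_1[\bm c]\|_2^2\le C/N$.
Since $\|\bw\|_1\le1+\sqrt N\|\Pi[\bm c]-\Pi_1[\bm c]\|_2$, we obtain $\E\|\bw\|_1^2\le C$.

\step{4}{Round the weights.}
Given the states, $I_{n,N}$ has mean $I_N$.
It therefore has the same bias as $I_N$, and its mean square error exceeds that of $I_N$ by the expected conditional variance.
Lemma~\ref{lem:round} and Step \#3 bound this excess.
Add Eqn.~\ref{eq:full}, and note that $n\le N$ implies $N^{-2-2s/d}\le n^{-2-2b/d}+N^{-2-2a/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the classical principle of \citet{Bakhvalov}.
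Suppose that an estimator, run on the zero function, avoids the support of $f$ with probability at least $1/2$.
On that event it returns the same value for $f$ and $-f$.
Consequently
\begin{equation}\label{eq:twopoint}
\text{risk}\ \ge\ \frac{\Pi[f]^2}{2\|f\|_+^2}.
\end{equation}
The work lies in showing that a concentrated $f$ has small norm in $\HH_+$.
Below $0<h\le1$, and all constants depend only on $a,b,d$.

Let $V$ be the volume of $\X$.
Let $\rho$ be a smooth radial probability density supported in $B(\bm0,1/2)$, and put $\rho_h=h^{-d}\rho(\cdot/h)$.
The smooth field
$$
\bm\Gamma(\bx):=\bx\int_0^1\rho(t\bx)t^{d-1}\dd t
$$
has divergence $\rho$, and equals $5^d\bx/(dV\|\bx\|_2^d)$ for $\|\bx\|_2\ge1/2$.
Thus $\bm\Gamma_0(\bx):=\bm\Gamma(\bx)-\bx/(dV)$ vanishes on $\partial\X$ and has divergence $\rho-1/V$.

\step{1}{Proof of (i).}
Let $\pi=1/V$ and $h=cn^{-1/d}$, with $c$ so small that $B(\bm0,1)$ contains distinct points $\bm p_1,\dots,\bm p_{2n}$ of $2h\mathbb{Z}^d$.
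Define
$$
\bphi_j(\bx):=h^{b+d}\Big\{h^{1-d}\bm\Gamma\Big(\frac{\bx-\bm p_j}h\Big)-\bm\Gamma(\bx-\bm p_j)-\bm p_j\int_0^1\rho(\bx-t\bm p_j)\dd t+\bm\Gamma_0(\bx)\Big\}.
$$
The first two terms cancel outside $B(\bm p_j,1/2)$, so $\bphi_j$ vanishes on $\partial\X$.
Taking the divergence shows that
$$
f_j:=h^{b+d}\rho_h(\cdot-\bm p_j)=h^{b+d}/V+\Sp[\bphi_j] .
$$
From $\|\partial^\alpha\bm\Gamma(\bx)\|_2\le C(1+\|\bx\|_2)^{1-d-|\alpha|}$ we get, for $|\alpha|\le b+1$ and $\bx\in\X$,
$$
\|\partial^\alpha\bphi_j(\bx)\|_2\le C(1+\|\bx-\bm p_j\|_2/h)^{-b-d}.
$$
The squares of these bounds have a bounded sum over the lattice, because $2(b+d)>d$.
By Cauchy--Schwarz, the kernel $k(\bx,\by):=\sum_j\bphi_j(\bx)\cdot\bphi_j(\by)$ satisfies (A3) with $R$ independent of $n$.

For this kernel $\|\sum_j\alpha_j\bphi_j\|_{\HH^d}^2\le d\sum_j\alpha_j^2$, and so $\|\sum_j\alpha_jf_j\|_+^2\le C\sum_j\alpha_j^2$.
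The $2n$ functions $f_j$ have disjoint supports, of which an estimator visits at most $n$.
Some support is therefore avoided with probability at least $1/2$, and Eqn.~\ref{eq:twopoint} gives risk at least $ch^{2b+2d}$.
For a deterministic estimator, take $f=n^{-1/2}\sum f_j$ over $n$ avoided supports, which gives risk at least $cnh^{2b+2d}$.
These are the claimed bounds.

\step{2}{A density with a narrowing channel.}
For (ii) write $\bx=(\bz,t)\in\mathbb{R}^{d-1}\times\mathbb{R}$ and $\bx^*=(\bm0,3)$.
Put
$$
\mathcal Z=\{\|\bz\|_2\le1,\ -1\le t\le4\}\subset\X,\qquad\mathcal Z'=\mathcal Z\cap\{t\ge1\}.
$$
Let $\sigma:\mathbb{R}\to[0,1]$ be smooth, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$.
Set $\gamma(t)=h+(1-h)\sigma(t)^{b+1}$ and $\Theta(\bz,t)=\int_{-\infty}^t\rho(\bz,t')\dd t'$, and define
$$
\Psi(\bz,t):=h^{a+1}\left\{\Theta\Big(\frac{\gamma(t)\bz}h,\,t\Big)-\Theta\Big(\frac{\gamma(t)\bz}h,\,\frac{t-3}h\Big)\right\}.
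$$
This function is supported in $\mathcal Z$.
It is non-negative, because the second term vanishes for $t\le2$ and the first has reached its limit in the last argument for $t\ge2$.
Each differentiation costs at most a factor $C/h$, so the derivatives of $\Psi$ up to order $a+1$ are bounded uniformly in $h$.
Thus $\pi\propto1+\Psi$ satisfies (A2) with $R$ independent of $h$.

For $t<1$ we have $\Psi=h^{a+1}\Theta$.
Outside $\mathcal Z'$, therefore, the derivatives of $\Psi$ of every order are bounded uniformly in $h$.

\step{3}{An incompressible flow along the channel.}
Fix $\chi\in C_c^\infty(\X)$ equal to one near $\mathcal Z$.
Put
$$
\bm\zeta:=\frac{\chi\,\gamma^{d-1}\bz}{d-1},\qquad\bm\omega:=(-\partial_t\bm\zeta,\ \nabla_{\bz}\cdot\bm\zeta),\qquad\chi_1:=\frac{\nabla_{\bz}\cdot(\chi\bz)}{d-1}.
$$
The field $\bm\omega$ is divergence-free and compactly supported, and its derivatives are bounded uniformly in $h$.
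Its last component is $\gamma^{d-1}\chi_1$.
Near $\mathcal Z$ we have $\chi_1=1$ and $\bm\omega=(-\gamma^{d-2}\gamma'\bz,\gamma^{d-1})$, so that $(\bm\omega\cdot\nabla)(\gamma\bz)=\bm0$ there.
Since $\gamma=h$ for $|t|\le1/2$ and $\gamma=1$ for $|t-3|\le1/2$, it follows that
$$
\bm\omega\cdot\nabla\Psi=h^{a+d}(\rho-\rho^*),\qquad\rho^*:=\rho_h(\cdot-\bx^*).
$$
Let $\beta=h^{a+d}/V$ and $\mu(t)=1+\beta\int_0^t\gamma(t')^{1-d}\dd t'$.
Then $\bm\omega\cdot\nabla\mu=\beta\chi_1$, and hence
\begin{equation}\label{eq:nozzle}
\nabla\cdot\{(1+\Psi)\mu\bm\omega\}=\beta(\chi_1+\Psi)+\beta V\mu(\rho-\rho^*).
\end{equation}
As $\gamma\ge\sigma^{b+1}$, we have $|\gamma^{(j)}|\le C\gamma^{1-j/(b+1)}$ for $j\le b$.
The chain rule and $\gamma\ge h$ then give $|(\gamma^{1-d})^{(j)}|\le C\gamma^{1-d-j/(b+1)}\le Ch^{-d}$.
So the derivatives of $\mu$ of orders $0,\dots,b+1$ are bounded on $[-5,5]$, uniformly in $h$.

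\step{4}{Correct the flow away from the channel.}
We construct a smooth field $\bm F$ that vanishes on $\partial\X$ and near $\mathcal Z'$, has derivatives bounded uniformly in $h$, and satisfies
\begin{equation}\label{eq:correct}
\nabla\cdot\bm F=\beta(1-\chi_1-V\mu\rho).
\end{equation}
The field $\bm F_0:=-V\bm\Gamma_0-(\chi\bz,0)/(d-1)$ vanishes on $\partial\X$ and has divergence $1-\chi_1-V\rho$.
This divergence is zero on a convex open neighbourhood $\mathcal O\subset\X$ of $\mathcal Z'$.
As $d\ge2$, the Poincar\'e lemma gives a smooth antisymmetric matrix field $\Omega$ with $F_{0,i}=\sum_j\partial_j\Omega_{ij}$ on $\mathcal O$.
Take $\tilde\chi\in C_c^\infty(\mathcal O)$ equal to one near $\mathcal Z'$, and put $F_{1,i}:=F_{0,i}-\sum_j\partial_j(\tilde\chi\,\Omega_{ij})$.
Then $\bm F_1$ has the divergence and boundary values of $\bm F_0$, and it vanishes near $\mathcal Z'$.

Next, $\bm F_2:=(\bm0,-\int_{-\infty}^tt'\rho(\bz,t')\dd t')$ has divergence $-t\rho$.
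It is supported in $B(\bm0,1/2)$, because $\rho$ is even in $t$.
Neither $\bm F_1$ nor $\bm F_2$ depends on $h$.
On the support of $\rho$ we have $\mu=1+\beta h^{1-d}t$.
Therefore $\bm F:=\beta\bm F_1+\beta h^{a+1}\bm F_2$ has the required properties.

\step{5}{Proof of (ii).}
Put $\bphi:=\mu\bm\omega+\bm F/(1+\Psi)$.
It vanishes on $\partial\X$.
By Steps \#2--4, its derivatives up to order $b+1$ are bounded uniformly in $h$.
So $k(\bx,\by):=\bphi(\bx)\cdot\bphi(\by)$ satisfies (A3) with $R$ independent of $h$, and $\|\bphi\|_{\HH^d}^2\le d$.

Adding Eqns.~\ref{eq:nozzle} and \ref{eq:correct} and dividing by $1+\Psi$ gives
$$
f:=\beta-\Sp[\bphi]=\frac{\beta V\mu\rho^*}{1+\Psi}.
$$
This function has $\|f\|_+\le C$ and $\Pi[f]=h^{a+d}/V$, and it is supported in $B(\bx^*,h/2)$.
Take $h=cN^{-1/d}$ with $c$ small.
By the union bound, all $N$ states avoid that ball with probability at least $1/2$.
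Eqn.~\ref{eq:twopoint} gives risk at least $cN^{-2-2a/d}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Extend $\bphi$ by zero to a Lipschitz field on $\mathbb{R}^d$, and let $\Phi_t$ be its flow.
The flow fixes every point outside $\X$, so it restricts to a $C^1$ diffeomorphism of $\X$.
Put $T=8R$.
By Liouville's formula,
$$
\int_\X\exp\Big(\int_0^T(\nabla\cdot\bphi)(\Phi_t(\bx))\dd t\Big)\dd\bx=\mathrm{vol}(\X).
$$
Hence some orbit $\bx(t)=\Phi_t(\bx_0)$ in $\X$ has $\int_0^T(\nabla\cdot\bphi)(\bx(t))\dd t\le0$.
Choosing it requires no evaluation of $\pi$.

Define
$$
U(t):=\log\pi(\bx(t))+\int_0^t(\nabla\cdot\bphi)(\bx(t'))\dd t' .
$$
Then $U'(t)=\Sp[\bphi](\bx(t))$.
This is the transport interpretation of the Stein operator used by \citet{LiuWang}.
Since $U(T)-U(0)\le2R$, the mean of $U'$ over $[0,T]$ is at most $1/4$.

Increments of $U$ can be computed from the un-normalised density.
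Bisect the interval $j$ times, each time keeping a half on which $U$ has the smaller increment.
This uses $j+2$ density values.
It leaves an interval $I$ of length $T2^{-j}$ on which the mean of $U'$ is still at most $1/4$.

Let $H=2+\|\bphi\|_{\HH^d}$.
Over $I$ the orbit has length $\lambda\le CH2^{-j}$.
By (A2,3,5), the oscillation of $\bu\cdot\bphi$ along it is at most $CH(\lambda+\lambda^\eta)$.
This is at most $1/4$ for some $j\le C\log H$.

Let $\by$ minimise the known function $\nabla\cdot\bphi$ over $\{\bx(t):t\in I\}$.
Then $\Sp[\bphi](\by)\le U'(t)+1/4$ for every $t\in I$.
Averaging over $I$ gives $\Sp[\bphi](\by)\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:designed}]
Put $e_t=\bm1^\top\mathbf G_t^{-1}\bm1$, with $e_0=0$ and $\det\mathbf G_0=1$.
Since $\mathbf G_t\succeq\mathbf I$,
$$
\tau'\|\bphi_t\|_{\HH^d}^2=\bm1^\top\mathbf G_t^{-1}(\mathbf G_t-\mathbf I)\mathbf G_t^{-1}\bm1\le e_t\le t .
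$$
So $\|\bphi_t\|_{\HH^d}$ is polynomial in $N$, and each use of Lemma~\ref{lem:flow} needs at most $C\log N$ density values.
The only scores needed are those at $\by_1,\dots,\by_N$.

We have $\Sp[\bphi_t](\by)=\sum_i[\mathbf G_t^{-1}\bm1]_i\,k_0(\by,\by_i)/\tau'$.
Block inversion of $\mathbf G_{t+1}$ therefore gives
$$
e_{t+1}-e_t=\big(1-\Sp[\bphi_t](\by_{t+1})\big)^2\,\frac{\det\mathbf G_t}{\det\mathbf G_{t+1}}\ \ge\ \frac14\,\frac{\det\mathbf G_t}{\det\mathbf G_{t+1}} .
$$
By the inequality of arithmetic and geometric means, $e_N\ge\frac N4(\det\mathbf G_N)^{-1/N}$.

The matrix of $k_0$ is dominated by that of $k_+$.
Lemma~\ref{lem:eig} and $N^N/N!\le e^N$ thus give
$$
\det\mathbf G_N\le\prod_{j=1}^N\Big(1+C(N/j)^{1+2b/d}\Big)\le(1+C)^N\Big(\frac{N^N}{N!}\Big)^{1+2b/d}\le\big((1+C)e^{1+2b/d}\big)^N .
$$
Hence $e_N\ge cN$, and
$$
\|\bw\|_2^2+\frac1{\tau'}\sum_{i,j}w_iw_jk_0(\by_i,\by_j)=\bw^\top\mathbf G_N\bw=\frac1{e_N}\le\frac CN .
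$$
In particular $\|\bw\|_1\le\sqrt N\|\bw\|_2\le C$.
The weights sum to one, so for $f=\beta+\psi\in\HH_+$,
$$
\Big(\sum_iw_if(\by_i)-\Pi[f]\Big)^2=\Big(\sum_iw_i\psi(\by_i)\Big)^2\le\|\psi\|_0^2\sum_{i,j}w_iw_jk_0(\by_i,\by_j)\le\frac{C\tau'}N\|f\|_+^2 .
$$
This is the displayed bound.
Adding the variance from Lemma~\ref{lem:round} gives the last assertion.
\end{proof}

\end{document}
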